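\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\it Proof: }}{\hfill{\it Q.E.D.}\par\medskip}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{\LARGE\bf A Direct Proof of IQC-Based Output-Feedback Synthesis\\ for LPV Systems with Time-Varying Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent theorem of Wu gives three linear matrix inequalities (LMIs) under which a linear parameter-varying (LPV) plant with a time-varying input delay can be stabilized by output feedback with a prescribed $\mathcal L_2$ gain. This paper gives a short, self-contained proof. The controller is defined by one square linear system, and a single identity splits the closed-loop dissipation rate into two negative terms. No elimination lemma, matrix completion, change of controller variables or Riccati inequality is used. The hypotheses are those of the original setting and proof: a compact parameter set, full-rank feedthrough matrices, a controller with access to the delay, the parameter and its rate, and an integral quadratic constraint (IQC) that holds with the scalings appearing in the LMIs. An example shows that the last hypothesis cannot be dropped when the scalings depend on the parameter. For delay-rate bounds below one, the closed loop is also proved to be well posed.
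\end{abstract}

\section{Introduction}
\label{Sec.Intro}

A delay in the actuation path makes a feedback loop infinite dimensional. Integral quadratic constraints (IQCs) \cite{MR} return the design problem to finite dimensions by replacing the delay with a quadratic inequality on filtered signals. Multipliers for time-varying delays were developed in \cite{KR}, and their use in dissipation inequalities, including those for linear parameter-varying (LPV) plants, in \cite{Sei,PS,PSover}. Yuan and Wu \cite{YW} showed that synthesis becomes convex when the controller carries a copy of the delay. Wu \cite[Theorem~1]{Wu} extended this exact-memory scheme to LPV plants, with three linear matrix inequalities (LMIs) that are free of controller variables. That theorem is the subject of this paper.

The difficulty in a theorem of this kind is to produce a controller from the LMIs. Existing arguments fall into three groups. The first builds a closed-loop Lyapunov matrix and applies the elimination lemma to the closed-loop inequality \cite{GA,IS}; a compact version is in \cite[Appendix~A.1]{Sch}. The controller then comes from the hard direction of that lemma. This is the route of \cite{Wu}, where it is combined with the analysis theorem of \cite{PS}. The second group changes the controller variables \cite{Gah,SGC}. Starting from the three LMIs, one finds the feedthrough gain, then the input and output gains, then the state matrix, and finally undoes the transformation, as in \cite[Theorem~2]{Wu}. The third group starts from Riccati or Hamilton--Jacobi conditions, usually for a normalized plant, and verifies an explicit controller \cite{DGKF,SMN,LD,IK,WYPB,HR}. To use it here, one must first convert the LMIs to that form and deal with the feedthrough terms.

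Our argument is closest to the third group and borrows from it. The observer driven by a worst-case disturbance goes back to \cite{DGKF}; see also \cite{HR}. Stationary points of a Hamiltonian, and storage functions made of a state term and an estimation-error term, are standard \cite{LD,IK,WYPB}. Decoupling the closed-loop inequality into two blocks is also the aim of the formulas in \cite{Gah}. What we add is a way to reach the decoupling directly from the LMIs. The control and a disturbance estimate are chosen together, as the stationary point of one quadratic form \emph{subject to reproducing the current measurement}. The first LMI makes this point unique and the form negative there. The measurement constraint places the estimation error in the subspace governed by the second LMI. The Lagrange multiplier supplies the output injection. The contributions are as follows.

\begin{itemize}
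\item We prove \cite[Theorem~1]{Wu} under its rank and IQC assumptions, for any number of multipliers, general feedthrough terms and parameter-dependent decision variables. No analysis or synthesis theorem is invoked. The proof gives explicit continuous gains, so a separate reconstruction theorem is not needed. As in \cite{Wu}, the controller state matrix may depend on the parameter rate.
\item One more stationarity equation gives the memoryless result \cite[Corollary~1]{Wu}.
\item Two supplements, which the main proof does not use, address points left implicit in \cite{Wu}. The exact-memory loop is well posed when the delay-rate bound is below one. Also, the IQC must hold with the scalings that solve the LMIs: if it is known only for constant scalings, a parameter-dependent solution can certify a false gain bound.
\end{itemize}

{\bf Notation}. $\mathbf S_+^n$ is the set of real symmetric positive-definite $n\times n$ matrices, $\He\{M\}=M+M^T$, and $\star$ stands for a block fixed by symmetry. Tuples of vectors are read as columns. The norms of $L_2[0,\infty)$ and $L_2[0,T]$ are $\|\cdot\|_2$ and $\|\cdot\|_T$, and $L_{2e}$ is the space of locally square-integrable signals on $[0,\infty)$. For a matrix function $P(\rho)$ and a rate $\nu$, we write $\dot P=\sum_i\nu_i\,\partial P/\partial\rho_i$. The argument $\rho$ is usually omitted.

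Section~\ref{Sec.Prob} states the problem, Section~\ref{Sec.Main} contains the theorem and the proofs, Section~\ref{Sec.Ex} gives the example, and Section~\ref{Sec.Con} concludes.

\section{Problem Formulation}
\label{Sec.Prob}

The plant is
\begin{equation}
\label{Plant}
\begin{bmatrix}\dot x_p\\ e\\ y\end{bmatrix}
=\begin{bmatrix}A_p&B_{p1}&B_{p2}\\ C_{p1}&D_{11}&D_{12}\\ C_{p2}&D_{21}&0\end{bmatrix}
\begin{bmatrix}x_p\\ d\\ \mathcal Du\end{bmatrix},
\qquad (\mathcal Du)(t)=u(t-\tau(t)),
\end{equation}
with disturbance $d$, control $u\in\mathbf R^{n_u}$, controlled output $e$ and measurement $y$. Its matrices are continuous functions of $\rho$ on a compact set $\mathcal P\subset\mathbf R^s$. A pair $(\rho,\tau)$ is \emph{admissible} if $\rho(t)\in\mathcal P$, the rate $\dot\rho(t)$ lies in a compact box $\mathcal V$, $0\le\tau(t)\le\bar\tau$ and $|\dot\tau(t)|\le r$. Signals vanish for $t<0$; nonzero input histories are treated in Section~\ref{Sec.WP}.

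Put $w=\mathcal Su:=u-\mathcal Du$. The IQC multipliers are represented by a time-invariant filter with $A_\psi$ Hurwitz and $x_\psi(0)=0$:
\begin{equation}
\label{Filter}
\dot x_\psi=A_\psi x_\psi+B_{\psi1}u+B_{\psi2}w,\qquad
z=C_\psi x_\psi+D_{\psi1}u+D_{\psi2}w .
\end{equation}
Here $z=(z_1,\dots,z_N)$ has one block $z_k\in\mathbf R^{n_u}$ for each multiplier. Given scalings $X_k:\mathcal P\to\mathbf S_+^{n_u}$, define
\[
\Lambda=\mathrm{diag}\{X_1,\dots,X_N\},\qquad
\sigma(z,w)=z^T\Lambda^{-1}z-\sum_{k=1}^Nw^TX_k^{-1}w .
\]

\begin{assumption}
\label{Ass1}
For every $\rho\in\mathcal P$, the matrices $D_{12}$ and $D_{21}^T$ have full column rank.
\end{assumption}

\begin{assumption}
\label{Ass2}
The scalings $X_k$ used in the synthesis conditions give a hard IQC for $\mathcal S$: for all admissible $(\rho,\tau)$ and all $u,w\in L_{2e}$ with $w=\mathcal Su$,
\begin{equation}
\label{IQC}
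\int_0^T\sigma(z,w)\,dt\ge0\qquad\text{for all }T\ge0 .
\end{equation}
\end{assumption}

Assumption~\ref{Ass1} is the rank part of \cite[Assumption~1]{Wu}; stabilizability and detectability will not be needed. Assumption~\ref{Ass2} is \cite[Assumption~2]{Wu} as it is used in the proof there, namely with the weights $X_k^{-1}$ of the dissipation inequality. We need only the sum of the $N$ constraints. If the blocks of each filter are scalar multiples of the identity and the unscaled IQCs hold, then (\ref{IQC}) holds for all constant $X_k$, because $X_k^{-1/2}$ commutes with the delay and the filter. For parameter-dependent $X_k$ the assumption has to be checked, and Section~\ref{Sec.Ex} shows that the theorem is false without it.

The goal is a controller that, for all admissible $(\rho,\tau)$, makes the loop asymptotically stable with $\mathcal L_2$ gain from $d$ to $e$ less than $\gamma$. These are statements about all closed-loop solutions with $u,w\in L_{2e}$. Existence of solutions is taken for granted in \cite{Wu} and is discussed in Section~\ref{Sec.WP}.

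\section{Output Feedback Control Synthesis}
\label{Sec.Main}

\subsection{Exact-Memory Control}

Let $x=(x_p,x_\psi)\in\mathbf R^n$ and $\xi=(x,w,d,u)$. Then (\ref{Plant}) and (\ref{Filter}) read $\dot x=f(\xi)$, where
\begin{equation}
\label{Aug}
\begin{bmatrix}f\\ z\\ e\\ y\end{bmatrix}
=\begin{bmatrix}
A&B_0&B_1&B_2\\
C_0&D_{\psi2}&0&D_{\psi1}\\
C_1&-D_{12}&D_{11}&D_{12}\\
C_2&0&D_{21}&0
\end{bmatrix}\xi ,
\end{equation}
\[
A=\begin{bmatrix}A_p&0\\0&A_\psi\end{bmatrix},\qquad
\begin{bmatrix}B_0&B_1&B_2\end{bmatrix}=\begin{bmatrix}-B_{p2}&B_{p1}&B_{p2}\\B_{\psi2}&0&B_{\psi1}\end{bmatrix},\qquad
\begin{bmatrix}C_0\\C_1\\C_2\end{bmatrix}=\begin{bmatrix}0&C_\psi\\C_{p1}&0\\C_{p2}&0\end{bmatrix}.
\]
An exact-memory controller forms $w=\mathcal Su$ from its own past output and the measured delay:
\begin{equation}
\label{Controller}
\begin{bmatrix}\dot x_c\\u\end{bmatrix}
=\begin{bmatrix}A_c(\rho,\dot\rho)&B_{c1}(\rho)&B_{c2}(\rho)\\C_c(\rho)&D_{c1}(\rho)&D_{c2}(\rho)\end{bmatrix}
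\begin{bmatrix}x_c\\y\\w\end{bmatrix}.
\end{equation}
The dependence of $A_c$ on $\dot\rho$ is the same as in \cite[Theorem~2 and Remark~1]{Wu}.

\begin{theorem}[{\cite[Theorem~1]{Wu}}]
\label{Thm}
Let $\gamma>0$, let $R,S:\mathcal P\to\mathbf S_+^n$ be continuously differentiable, let $X_k:\mathcal P\to\mathbf S_+^{n_u}$ be continuous, and let $X:\mathcal P\to\mathbf R^{n_u\times n_u}$. Put $\Xi=\sum_{k=1}^N(X+X^T-X_k)$. Suppose that Assumptions~\ref{Ass1} and~\ref{Ass2} hold and that, for every $\rho\in\mathcal P$ and every vertex $\nu$ of $\mathcal V$,
\begin{align}
M_R:=\begin{bmatrix}
\He\{AR\}-\dot R&\star&\star&\star&\star\\
X^TB_0^T&-\Xi&\star&\star&\star\\
B_1^T&0&-\gamma I&\star&\star\\
C_0R&D_{\psi2}X&0&-\Lambda&\star\\
C_1R&-D_{12}X&D_{11}&0&-\gamma I
\end{bmatrix}&<0\quad\text{on }\mathcal N_R,\label{LMI1}\\
M_S:=\begin{bmatrix}
\He\{SA\}+\dot S&\star&\star&\star\\
C_0&-\Lambda&\star&\star\\
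C_1&0&-\gamma I&\star\\
B_1^TS&0&D_{11}^T&-\gamma I
\end{bmatrix}&<0\quad\text{on }\mathcal N_S,\label{LMI2}\\
\begin{bmatrix}R&I\\I&S\end{bmatrix}&>0,\label{LMI3}
\end{align}
where $\mathcal N_R=\ker\begin{bmatrix}B_2^T&0&0&D_{\psi1}^T&D_{12}^T\end{bmatrix}$ and $\mathcal N_S=\ker\begin{bmatrix}C_2&0&0&D_{21}\end{bmatrix}$. Then there is a controller (\ref{Controller}) of order $n$, with continuous gains, for which the closed loop is asymptotically stable and has $\mathcal L_2$ gain less than $\gamma$, for all admissible $(\rho,\tau)$.
\end{theorem}

\begin{proof}
The LMIs are affine in $\nu$, so they hold on all of $\mathcal V$. Put $Y=R^{-1}$ and $Z=S-Y$. By (\ref{LMI3}), $Z>0$. Regard $f,z,e,y$ as the linear functions (\ref{Aug}) of $\xi$, and for $P\in\{Y,S\}$ define the quadratic form
\[
H_P(\xi)=2x^TPf+x^T\dot Px+\sigma(z,w)+\gamma^{-1}|e|^2-\gamma|d|^2 .
\]

{\it Step 1: what the LMIs say.} We claim that, for $\xi\ne0$,
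\begin{align}
H_Y(\xi)&<0\quad\text{if }\nabla_uH_Y(\xi)=0,\label{a}\\
H_S(\xi)&<0\quad\text{if }w=0,\ u=0,\ y=0.\label{b}
\end{align}
For (\ref{b}), the vector $\zeta=(x,\Lambda^{-1}z,e/\gamma,d)$ is a nonzero element of $\mathcal N_S$, and $\zeta^TM_S\zeta=H_S(\xi)$.

For (\ref{a}), let $\zeta=(Yx,a,d,q,h)\in\mathcal N_R$ with $Xa=w$. Expand $\zeta^TM_R\zeta$, use $\dot Y=-Y\dot RY$, and add the vanishing term $2u^T(B_2^TYx+D_{\psi1}^Tq+D_{12}^Th)$. This gives
\begin{equation}
\label{Eval}
\zeta^TM_R\zeta=2x^TYf+x^T\dot Yx+q^T(2z-\Lambda q)+h^T(2e-\gamma h)-a^T\Xi a-\gamma|d|^2 .
\end{equation}
The $(2,2)$ block of (\ref{LMI1}) gives $\Xi>0$, so $X$ is invertible. Also $a^T\Xi a\le\sum_kw^TX_k^{-1}w$, the difference being $\sum_k|X_k^{-1/2}w-X_k^{1/2}a|^2$. Now take $a=X^{-1}w$, $q=\Lambda^{-1}z$ and $h=e/\gamma$. Since
\[
\tfrac12\nabla_uH_Y(\xi)=B_2^TYx+D_{\psi1}^T\Lambda^{-1}z+\gamma^{-1}D_{12}^Te ,
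\]
the hypothesis of (\ref{a}) says exactly that $\zeta\in\mathcal N_R$. Moreover $\zeta\neq0$, since otherwise $x$, $w$, $d$ and $D_{12}u$ would all vanish. So (\ref{Eval}) yields $H_Y(\xi)\le\zeta^TM_R\zeta<0$.

{\it Step 2: the controller.} Given $(x_c,y,w)$, write $\hat\xi=(x_c,w,\hat d,u)$ and determine $(u,\hat d,\lambda)$ from the square linear system
\begin{equation}
\label{KKT}
\nabla_uH_Y(\hat\xi)=0,\qquad
\nabla_dH_Y(\hat\xi)=2D_{21}^T\lambda,\qquad
C_2x_c+D_{21}\hat d=y .
\end{equation}
This system is nonsingular. Indeed, if $(x_c,y,w)=0$, then
$H_Y(\hat\xi)=\frac12\hat\xi^T\nabla H_Y(\hat\xi)=\lambda^TD_{21}\hat d=0$.
Hence $\hat\xi=0$ by (\ref{a}), and then $D_{21}^T\lambda=0$ gives $\lambda=0$. Complete the controller by
\begin{equation}
\label{Obs}
\dot x_c=f(\hat\xi)+\ell,\qquad
\ell=Z^{-1}\left(\tfrac12\nabla_xH_Y(\hat\xi)-C_2^T\lambda\right).
\end{equation}
Both $u$ and $\dot x_c$ are linear in $(x_c,y,w)$ with continuous coefficients. The rate $\dot\rho$ enters only through the term $Z^{-1}\dot Yx_c$ of $\ell$. So the controller has the form (\ref{Controller}).

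{\it Step 3: the dissipation identity.} Along the closed loop, put
\[
\varepsilon=x-x_c,\qquad
\delta=\xi-\hat\xi=(\varepsilon,0,d-\hat d,0),\qquad
V=x^TYx+\varepsilon^TZ\varepsilon .
\]
The last equation of (\ref{KKT}) gives $C_2\varepsilon+D_{21}(d-\hat d)=0$. Therefore
\[
\delta^T\nabla H_Y(\hat\xi)=\varepsilon^T\nabla_xH_Y(\hat\xi)+2\lambda^TD_{21}(d-\hat d)=2\varepsilon^TZ\ell ,
\]
and so $H_Y(\xi)=H_Y(\hat\xi)+2\varepsilon^TZ\ell+H_Y(\delta)$. Since $\dot\varepsilon=f(\delta)-\ell$ and $Y+Z=S$,
\begin{align}
\dot V+\sigma(z,w)+\gamma^{-1}|e|^2-\gamma|d|^2
&=H_Y(\xi)+2\varepsilon^TZ\big(f(\delta)-\ell\big)+\varepsilon^T\dot Z\varepsilon\nonumber\\
&=H_Y(\hat\xi)+H_S(\delta).\label{Sep}
\end{align}

{\it Step 4: integration.} The vector $\hat\xi$ meets the condition in (\ref{a}), and $\delta$ meets those in (\ref{b}). The triples $(\rho,\nu,\xi)$ with $|\xi|=1$ that meet either condition form a compact set, so both inequalities hold with a uniform margin. Thus, for a fixed $c\in(0,\gamma)$, the right side of (\ref{Sep}) is at most $-3c(|\hat\xi|^2+|\delta|^2)\le-c(|\xi|^2+|x_c|^2)$. Integrating and using (\ref{IQC}),
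\begin{equation}
\label{Energy}
V(T)+c\|\xi\|_T^2+c\|x_c\|_T^2+\gamma^{-1}\|e\|_T^2\le V(0)+\gamma\|d\|_T^2 .
\end{equation}
For zero initial state, $|\xi|\ge|d|$ gives $\|e\|_2^2\le\gamma(\gamma-c)\|d\|_2^2$. For $d=0$, (\ref{Energy}) gives Lyapunov stability, because $V$ lies between two fixed positive multiples of $|(x,x_c)|^2$. It also puts $\xi$ and $x_c$ in $L_2$. Then $(x,x_c)$ and its derivative are both in $L_2$, so $(x,x_c)\to0$.
\end{proof}

Equations (\ref{KKT}) and (\ref{Obs}) already form the reconstruction procedure. The gradients needed to implement them are $\nabla_uH_Y$, displayed above, and
\begin{align*}
\tfrac12\nabla_dH_Y&=B_1^TYx+\gamma^{-1}D_{11}^Te-\gamma d,\\
\tfrac12\nabla_xH_Y&=Yf+(A^TY+\dot Y)x+C_0^T\Lambda^{-1}z+\gamma^{-1}C_1^Te ,
\end{align*}
all evaluated at $\hat\xi$. The bound on $a^T\Xi a$ in Step~1 is the usual slack-variable inequality \cite{OBG}, which \cite{Wu} uses as well.

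\begin{remark}
If $R$ is constant, the controller does not use $\dot\rho$. If $S$ is constant, the same is true with $Zx_c$ as controller state, because the rate terms in its derivative add up to $(\dot Z+\dot Y)x_c=\dot Sx_c$. This recovers the corresponding claim of \cite[Remark~1]{Wu}. Note also that the proof uses (\ref{IQC}) only along the solution under consideration, and places no restriction on $r$.
\end{remark}

\subsection{Memoryless Control}

When the delay is not measured, $w$ is unknown to the controller. It can then be estimated in the same way as $d$.

\begin{corollary}[{\cite[Corollary~1]{Wu}}]
Keep the hypotheses of Theorem~\ref{Thm}, but strengthen (\ref{LMI2}) to
\begin{equation}
\label{BMI}
\begin{bmatrix}M_S&\star\\ X^TG&-\Xi\end{bmatrix}<0\quad\text{on }\mathcal N_S\times\mathbf R^{n_u},
\qquad G=\begin{bmatrix}B_0^TS&D_{\psi2}^T&-D_{12}^T&0\end{bmatrix}.
\end{equation}
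Then the conclusion holds with $B_{c2}=0$ and $D_{c2}=0$.
\end{corollary}

\begin{proof}
If $u=0$ and $y=0$, the quadratic form of (\ref{BMI}) at $(x,\Lambda^{-1}z,e/\gamma,d,X^{-1}w)$ is at least $H_S(\xi)$, by the bound on $a^T\Xi a$. So (\ref{b}) holds without the condition $w=0$. Take $\hat\xi=(x_c,\hat w,\hat d,u)$, and add the unknown $\hat w$ and the equation $\nabla_wH_Y(\hat\xi)=0$ to (\ref{KKT}). The new component contributes nothing to $\hat\xi^T\nabla H_Y(\hat\xi)$ or to $\delta^T\nabla H_Y(\hat\xi)$. Hence Steps~2--4 apply with $\delta=(\varepsilon,w-\hat w,d-\hat d,0)$.
\end{proof}

\subsection{Well-Posedness and Initial Histories}
\label{Sec.WP}

The gain $D_{c2}$ makes (\ref{Controller}) an implicit equation for $u$. This subsection goes beyond \cite{Wu} by showing that the loop can be solved. We take $r<1$. For $\bar\tau>0$ this is exactly the range in which $\mathcal S$ is bounded on $L_2$ for all admissible delays, as \cite[Definition~1]{Wu} requires. Indeed, a change of variables gives $\|\mathcal D\|\le(1-r)^{-1/2}$ for $r<1$, whereas for $r\ge1$ the function $t-\tau(t)$ can be constant on an interval.

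We allow an extra input $g$ in the loop, so that $w=\mathcal Su+g$. A square-integrable history of $u$ on $[-\bar\tau,0]$ amounts to such a $g\in L_2$, supported in $[0,\bar\tau]$.

\begin{proposition}
Let the hypotheses of Theorem~\ref{Thm} hold with $r<1$, and use the controller (\ref{KKT})--(\ref{Obs}). Write $x_{cl}=(x,x_c)$. For all admissible $(\rho,\tau)$, all $x_{cl}(0)$ and all $d,g\in L_{2e}$, the loop with $w=\mathcal Su+g$ has exactly one solution. It satisfies
\begin{equation}
\label{Apriori}
|x_{cl}(T)|+\|\xi\|_T+\|x_c\|_T\le C\big(|x_{cl}(0)|+\|d\|_T+\|g\|_T\big),
\end{equation}
with $C$ independent of $T$, $\rho$ and $\tau$. If $d,g\in L_2$, then $x_{cl}(t)\to0$.
\end{proposition}

\begin{proof}
Let $\tilde z$ be the response of the stable filter (\ref{Filter}) to the initial state $x_\psi(0)$ and the inputs $(0,g)$. Then (\ref{IQC}) applies to $(z-\tilde z,w-g)$. With $b=|x_\psi(0)|+\|g\|_T$, this gives $\int_0^T\sigma(z,w)\,dt\ge-C'b\,(\|\xi\|_T+b)$ for a constant $C'$. Identity (\ref{Sep}) holds for any signal $w$. Integrating it, and absorbing $C'b\|\xi\|_T$ into $c\|\xi\|_T^2$ by Young's inequality, gives (\ref{Apriori}). Uniqueness follows by linearity, and convergence follows as in Step~4.

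Existence is clear if $\bar\tau=0$, so let $\bar\tau>0$. Write $u=Kx_{cl}+K'd+D_{c2}w$. The loop equation becomes
\begin{equation}
\label{Loop}
(I-D_{c2})w=Kx_{cl}+K'd-\mathcal Du+g .
\end{equation}
We first show that $I-D_{c2}$ is invertible. Suppose it annihilates $v$ at time $t_0$. Take $\tau\equiv\bar\tau$, $d=0$ and $x_{cl}(0)=0$. For $0<\alpha<\bar\tau$, apply $w=\alpha^{-1/2}v$ on $[t_0,t_0+\alpha]$ and $w=0$ earlier, and define $g$ by (\ref{Loop}). Up to $T=t_0+\alpha$ we have $\mathcal Du=0$ and $x_{cl}=O(\alpha^{1/2})$. By continuity of $D_{c2}$, $\|g\|_T\to0$ as $\alpha\to0$, while $\|w\|_T=|v|$. Thus (\ref{Apriori}) forces $v=0$.

The delays $\tau_j=\tau+(\bar\tau-\tau)/j$ are admissible and at least $\bar\tau/j$. For them, (\ref{Loop}) reduces the closed loop to a linear differential equation on successive intervals of length $\bar\tau/j$, so a solution $(u_j,w_j)$ exists. Fix $T$. By (\ref{Apriori}), a subsequence converges weakly in $L_2[0,T]$ to some $(u,w)$. The delay-free equations pass to the limit, since they make $x_{cl}$ and $u$ continuous affine functions of $w$. With $\theta_j(t)=t-\tau_j(t)$, a change of variables turns the delay equation into
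\[
\int_0^t\dot\theta_j\,(u_j-w_j+g)\,ds=\int_{-\bar\tau}^{\theta_j(t)}u_j\,ds,\qquad 0\le t\le T.
\]
The functions $\theta_j$ and $\dot\theta_j$ converge uniformly to $\theta(t)=t-\tau(t)$ and $\dot\theta$, so this equation also passes to the limit. Differentiating it and using $\dot\theta\ge1-r>0$ gives $u-w+g=\mathcal Du$. By uniqueness, the solutions for different $T$ agree.
\end{proof}

\section{Numerical Study}
\label{Sec.Ex}

The optimization in \cite{Wu} treats the functions $X_k(\rho)$ as free variables. The following example, which can be checked by hand, shows that they must be restricted by Assumption~\ref{Ass2}. Take
\[
\dot x_p=-x_p+\rho d,\qquad e=(x_p-\mathcal Du)/\rho,\qquad y=d,
\]
with $\rho\in[0.01,1]$, $|\dot\rho|\le10$, $\bar\tau=1/2$ and $r=0$. The plant is stable and satisfies Assumption~\ref{Ass1}. Use the single filter $\psi(s)=4(s+1)/(s+5)$, realized as
\[
\dot x_\psi=-5x_\psi+4u,\qquad z=4(u-x_\psi).
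\]
Both $\psi$ and $\psi^{-1}=\frac14+\frac1{s+1}$ are stable, and
$|1-\exp(-j\omega\tau)|\,|\psi^{-1}(j\omega)|\le\frac12+\tau\le1$.
So $\mathcal S\psi^{-1}$ is a causal contraction, and (\ref{IQC}) holds for every \emph{constant} $X_1>0$.

{\it The LMIs are feasible with $\gamma=4$.} Let $X=X_1=\rho^2$ and $\eta=x_p-x_\psi$, and define $R=Y^{-1}$ by $x^TYx=x_p^2+10^4\eta^2$. The choice $u=x_\psi+\rho d/4$ gives $z=\rho d$, $\dot\eta=-\eta$ and $e=(\eta+w)/\rho-d/4$. Since $e^2\le3(10^4\eta^2+w^2/\rho^2+d^2/16)$,
\begin{align*}
H_Y&=2x_p(\rho d-x_p)-2\cdot10^4\eta^2+d^2-w^2/\rho^2+e^2/4-4d^2\\
&\le-x_p^2-10^4\eta^2-w^2/4-d^2 .
\end{align*}
Identity (\ref{Eval}) is valid for any $u$. With this one it reads
\[
\zeta^TM_R\zeta=H_Y-\rho^{-2}(z-\rho^2q)^2-\tfrac14(e-4h)^2 ,
\]
which is negative for nonzero $\zeta\in\mathcal N_R$. Thus (\ref{LMI1}) holds. On $\mathcal N_S$ we have $d=0$, and $A=\mathrm{diag}\{-1,-5\}$. So (\ref{LMI2}) and (\ref{LMI3}) hold with $S=\kappa I$ for large $\kappa$.

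{\it No controller achieves this gain.} Let $\tau\equiv1/2$. Choose an admissible $\rho$ equal to $1$ on $[0,1/6]$ and to $0.01$ from $t=1/3$ on. Let $d=1$ on $[0,1/6]$ and $d=0$ afterwards. Whatever the controller, $\mathcal Du=0$ before $t=1/2$. On $[1/3,1/2)$ we then have $x_p\ge\frac16\exp(-\frac12)>0.1$, and so $e>10$. Hence $\|e\|_2>10\|d\|_2$, although the LMIs hold with $\gamma=4$.

\section{Conclusions}
\label{Sec.Con}

Under the rank conditions, and an IQC that is valid for the chosen scalings, the synthesis theorem of \cite{Wu} follows from the linear system (\ref{KKT}) and the identity (\ref{Sep}). Each LMI has one role. The first makes the term of the estimate negative, the second does the same for the term of the estimation error, and the third makes the storage function positive. The same computation provides the controller gains and covers the memoryless case.

\begin{thebibliography}{99}
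\small

\bibitem{OBG} M.~C. de Oliveira, J. Bernussou and J.~C. Geromel. A new discrete-time robust stability condition. {\it Systems Control Lett.}, 37:261--265, 1999.

\bibitem{DGKF} J.~C. Doyle, K. Glover, P.~P. Khargonekar and B.~A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. {\it IEEE Trans. Automat. Control}, 34:831--847, 1989.

\bibitem{Gah} P. Gahinet. Explicit controller formulas for LMI-based $\mathcal H_\infty$ synthesis. {\it Automatica}, 32:1007--1014, 1996.

\bibitem{GA} P. Gahinet and P. Apkarian. A linear matrix inequality approach to $\mathcal H_\infty$ control. {\it Int. J. Robust Nonlinear Control}, 4:421--448, 1994.

\bibitem{HR} B.-S. Hong and A. Ray. Observer-embedded $L_2$-gain control. {\it Appl. Math. Lett.}, 14:563--569, 2001.

\bibitem{IK} A. Isidori and W. Kang. $\mathcal H_\infty$ control via measurement feedback for general nonlinear systems. {\it IEEE Trans. Automat. Control}, 40:466--472, 1995.

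\bibitem{IS} T. Iwasaki and R.~E. Skelton. All controllers for the general $\mathcal H_\infty$ control problem: LMI existence conditions and state space formulas. {\it Automatica}, 30:1307--1317, 1994.

\bibitem{KR} C.-Y. Kao and A. Rantzer. Stability analysis of systems with uncertain time-varying delays. {\it Automatica}, 43:959--970, 2007.

\bibitem{LD} W.-M. Lu and J.~C. Doyle. $\mathcal H_\infty$ control of nonlinear systems: a class of controllers. Technical Memorandum CIT-CDS 93-008, California Institute of Technology, 1993.

\bibitem{MR} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. {\it IEEE Trans. Automat. Control}, 42:819--830, 1997.

\bibitem{PS} H. Pfifer and P. Seiler. Robustness analysis of linear parameter varying systems using integral quadratic constraints. {\it Int. J. Robust Nonlinear Control}, 25:2843--2864, 2015.

\bibitem{PSover} H. Pfifer and P. Seiler. An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems. arXiv:1504.02502, 2015.

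\bibitem{SMN} M. Sampei, T. Mita and M. Nakamichi. An algebraic approach to $\mathcal H_\infty$ output feedback control problems. {\it Systems Control Lett.}, 14:13--24, 1990.

\bibitem{Sch} C.~W. Scherer. Structured $\mathcal H_\infty$-optimal control for nested interconnections: a state-space solution. arXiv:1305.1746, 2013.

\bibitem{SGC} C. Scherer, P. Gahinet and M. Chilali. Multiobjective output-feedback control via LMI optimization. {\it IEEE Trans. Automat. Control}, 42:896--911, 1997.

\bibitem{Sei} P. Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. {\it IEEE Trans. Automat. Control}, 60:1704--1709, 2015.

\bibitem{Wu} F. Wu. IQC-based output-feedback control of LPV systems with time-varying input delays. arXiv:2603.07453, 2026.

\bibitem{WYPB} F. Wu, X.~H. Yang, A. Packard and G. Becker. Induced $L_2$-norm control for LPV systems with bounded parameter variation rates. {\it Int. J. Robust Nonlinear Control}, 6:983--998, 1996.

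\bibitem{YW} C. Yuan and F. Wu. Exact-memory and memoryless control of linear systems with time-varying input delay using dynamic IQCs. {\it Automatica}, 77:246--253, 2017.

\end{thebibliography}

\end{document}
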